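# LOCAL MINIMIZERS OF SEPARABLE LEAST SQUARES PROBLEMS WHOSE RANK VARIES: REAL AFFINE AND HOLOMORPHIC MODELS WITH GENERIC DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a vector $y$ and an $m\times n$ matrix function $\Phi(\alpha)$, we compare the functionals

$$r(a,\alpha)=\|y-\Phi(\alpha)a\|^2,\qquad r_2(\alpha)=\|y-\Phi(\alpha)\Phi^+(\alpha)y\|^2 .$$

Golub and Pereyra related their critical points and global minimizers when $\Phi$ has constant rank. We make no assumption on the rank, so that $r_2$ may be discontinuous. We prove that the local minimizers of the two functionals correspond in both directions if $\Phi$ is either real and affine, or complex and holomorphic, and $y$ lies outside an exceptional set. This set is contained in an algebraic hypersurface in the first case, and has real codimension at least two in the second. For these models and data, the rank is automatically constant near every strict local minimizer of $r_2$. In the real affine case, every second order critical point of $r$ already gives a local minimizer of $r_2$. Both codimensions are sharp, and for real $\Phi$ of degree two the correspondence can fail on an open set of data.

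## 1. Introduction

In many fitting problems some of the parameters enter linearly. One may then minimize over all the parameters together, or eliminate the linear ones and minimize what remains. Iterative methods generally find only local minimizers, so it is important to know whether the two formulations have the same ones.

We study this question for

$$r(a,\alpha)=\|y-\Phi(\alpha)a\|^2 \tag{1.1}$$

and its variable projection functional

$$r_2(\alpha)=\min_a r(a,\alpha)=\|y-P_{\Phi(\alpha)}y\|^2. \tag{1.2}$$

Here $y$, $a$ and $\alpha$ have $m$, $n$ and $k$ components, and $\alpha$ ranges over an open set $\Omega$. Norms are Euclidean. We write $A^+$ for the Moore–Penrose inverse, $P_A=AA^+$ for the orthogonal projector on the range of $A$, and $\mathbf D$ for the Fréchet derivative.

Golub and Pereyra [8, Theorem 2.1] assumed that $\Phi$ has constant rank in $\Omega$. They showed that critical points of $r_2$ give critical points of $r$, and that global minimizers correspond in both directions. Under their hypothesis, local minimizers also correspond. Indeed, the optimal coefficients $\Phi^+y+(I-\Phi^+\Phi)\hat a$ depend continuously on $\alpha$ and pass through any prescribed optimal $\hat a$.

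Where the rank changes this argument breaks down. The optimal coefficients may tend to infinity as $\alpha\to\hat\alpha$, while local minimality of $r$ gives information only near $\hat a$. We shall nevertheless prove the correspondence, for almost all $y$, under either of the following hypotheses.

**H-R.** All quantities are real, $\Omega=\mathbb R^k$, and $\Phi(\alpha)=\Phi_0+\sum_{i=1}^k\alpha_i\Phi_i$ with arbitrary matrices $\Phi_i$.

**H-C.** The vectors $y$ and $a$ are complex, $\Omega\subset\mathbb C^k$ is open and connected, and $\Phi$ is holomorphic.

The first class contains every real bilinear least squares problem, for instance blind deconvolution and matrix factorization with weights or missing entries. The second contains fitting by complex exponentials and by partial fractions with complex poles. Neither hypothesis restricts the rank, the dimensions, or the redundancy of the parameters.

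Later treatments of variable elimination, such as those of Ruhe and Wedin [12] and van Leeuwen and Aravkin [15], work with a uniquely solvable inner problem. The closest recent comparison of the two functionals is by Gan et al. [6]. They match critical points and their types when the inner solution is unique and differentiable. Discontinuities of $r_2$ are a known difficulty in problems with missing entries (Dai, Kerman and Milenkovic [3], Terray [13]). Results on the rank of local minimizers in matrix factorization, such as those in [14], do not remove this difficulty, because $\Phi$ can lose rank while both factors have full rank.

Levin, Kileel and Boumal [9, Theorem 2.3] proved that a parametrization preserves local minimizers for all costs exactly where it is open. That result concerns the passage from the parameters to the fitted vector $\Phi(\alpha)a$. It does not control the jumps of $P_{\Phi(\alpha)}y$.

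For complex models the closest result is that of Qi, Michałek and Lim [11, Theorem 4.2]: the best approximation of a general point by a closed irreducible analytic variety avoids any prescribed subvariety of lower dimension. Our Lemma 4.1 borrows their use of the leading term along a complex curve. It treats all local minimizers in the parameter space, does not require the image to be a variety, and gives the sharp codimension. Nitta [10] found a related difference between real and complex neural networks. As far as we know, the correspondence proved here is new under both hypotheses.

The results are stated in Section 2. Section 3 treats affine models by constructing a smooth lower bound for $r_2$. Section 4 treats holomorphic models and completes the proofs. The examples of Section 5 show that the exceptional sets can have the stated dimensions, and that the theorem is false for general real models, including sums of real exponentials.

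## 2. Two classes of separable problems which need no rank hypothesis.

Put $z=(a,\alpha)$ and $F(z)=\Phi(\alpha)a$, and let

$$S(\alpha)=\Phi^+(\alpha)y+\ker\Phi(\alpha)$$

be the solution set of the linear problem. We have

$$r(a,\alpha)\ge r_2(\alpha),\quad\text{with equality if and only if } a\in S(\alpha). \tag{2.1}$$

We first record some elementary facts. They hold for every $y$ and every differentiable $\Phi$, and we do not claim them as new.

* **E1.** If $\hat\alpha$ is a local minimizer of $r_2$ and $\hat a\in S(\hat\alpha)$, then $(\hat a,\hat\alpha)$ is a local minimizer of $r$, by (2.1).
* **E2.** Every local minimizer of $r$ satisfies $\hat a\in S(\hat\alpha)$, since $r$ is convex in $a$.
* **E3.** If $\hat z$ is a local minimizer of $r$, so is every $z$ sufficiently near $\hat z$ with $F(z)=F(\hat z)$.

The correspondence of global minimizers also follows from (2.1). Moreover, $r-r_2$ is minimal at $(\hat a,\hat\alpha)$ when $\hat a\in S(\hat\alpha)$. Hence this point is critical for $r$ whenever $r_2$ is differentiable at $\hat\alpha$ with zero gradient. These conclusions of [8] therefore survive a change of rank, and the real question is the converse of E1.

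Let $q$ be the largest rank of $\Phi(\alpha)$, and $d$ the largest rank of $\mathbf DF(z)$. Under H-C, ranks are taken over $\mathbb C$. A *second order critical point* is a critical point at which the Hessian is positive semidefinite. We call a subset of $\mathbb C^m$ *thin* if it is covered by countably many smooth images of manifolds of real dimension at most $2m-2$. A thin set has Hausdorff dimension at most $2m-2$.

**Theorem 2.1.** *Assume H-R or H-C. There is a set $N$, depending only on $\Phi$, which is contained in the zero set of a nonzero polynomial under H-R and is thin under H-C, such that the following hold for every $y\notin N$.*

(a) *The pair $(\hat a,\hat\alpha)$ is a local minimizer of $r$ if and only if $\hat\alpha$ is a local minimizer of $r_2$ and $\hat a\in S(\hat\alpha)$.*

(b) *Every neighborhood of a local minimizer $\hat\alpha$ of $r_2$ contains a local minimizer $\alpha$ of $r_2$ with*
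$$\operatorname{rank}\Phi(\alpha)=q,\qquad P_{\Phi(\alpha)}y=P_{\Phi(\hat\alpha)}y .$$
*In particular, $\Phi$ has constant rank $q$ near every strict local minimizer of $r_2$.*

(c) *Under H-R, every second order critical point of $r$ is a local minimizer of $r$, and so gives a local minimizer of $r_2$.*

(d) *Under H-C, $\mathbf DF$ has rank $d$ at every local minimizer of $r$. In particular, if $d=n+k$, then $\Phi$ has full column rank at every local minimizer of either functional.*

In both cases the conclusions hold with probability one if $y$ has a density. By (b), the rank hypothesis of [8] then holds near each strict local minimizer of $r_2$ without being assumed.

The models in [8] also allow the coefficients to be a function $g(c)$ of further parameters. This case is covered as follows.

**Corollary 2.2.** *Under H-R, let $g:\mathbb R^p\to\mathbb R^n$ be continuous and open. Under H-C, let $g:\mathbb C^p\to\mathbb C^n$ be holomorphic and onto. For $y$ outside a set of the kind described in Theorem 2.1, $(\hat c,\hat\alpha)$ is a local minimizer of $r(g(c),\alpha)$ if and only if $\hat\alpha$ is a local minimizer of $r_2$ and $g(\hat c)\in S(\hat\alpha)$.*

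Both proofs are given at the end of Section 4.

## 3. Affine models. Residual vectors and a smooth lower bound for $r_2$.

In this section we assume H-R. Put $\Psi(h)=\sum_i h_i\Phi_i$. For $\rho\in\mathbb R^m$, let $T(\rho)$ be the $k\times n$ matrix with rows $\rho^T\Phi_i$, $i=1,\dots,k$, so that

$$h^TT(\rho)u=\rho^T\Psi(h)u .$$

For an increment $\zeta=(u,h)$ of $z=(a,\alpha)$, write

$$J\zeta=\mathbf DF(z)\zeta=\Phi(\alpha)u+\Psi(h)a,\qquad 
Q=\begin{bmatrix}0&T(\rho)^T\\ T(\rho)&0\end{bmatrix}.$$

If $\rho=y-F(z)$, then $z$ is critical for $r$ exactly when $J^T\rho=0$, that is,

$$\Phi(\alpha)^T\rho=\Phi_0^T\rho+T(\rho)^T\alpha=0,\qquad T(\rho)a=0. \tag{3.1}$$

The Hessian of $r$ is $2H$, where $H=J^TJ-Q$.

For fixed $\rho$, the equations (3.1) are linear in $z$. We shall therefore classify critical points by their residuals. This point of view comes from the duality for nearest point problems in [4].

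We use three standard facts [1, Chapters 2 and 9].

* Projections of semialgebraic sets are semialgebraic.
* Every semialgebraic set is a finite disjoint union of connected semialgebraic analytic submanifolds.
* The critical values of a polynomial map from such a submanifold to $\mathbb R^m$ lie in the zero set of a nonzero polynomial. Here a point is critical if the derivative along the submanifold is not onto, and regular otherwise.

The set of $\rho$ for which $\Phi(\alpha)^T\rho=0$ has a solution $\alpha$ is semialgebraic. Partition it into finitely many connected semialgebraic analytic submanifolds $Z$, on each of which $T(\rho)$ has a constant rank $s=s(Z)$. Define

$$C_Z=\{(\rho,z):\rho\in Z,\ (3.1)\text{ holds}\},\qquad Y(\rho,z)=\rho+F(z).$$

Locally on $Z$ we can solve (3.1) by means of a nonzero $s\times s$ minor of $T(\rho)$. Thus $C_Z$ is an analytic bundle over $Z$, whose fibers are affine spaces of dimension $(n-s)+(k-s)$. In particular, it is a connected semialgebraic analytic submanifold. The critical points of $r$ for the data $y$ correspond to the solutions of $Y=y$ on the various $C_Z$.

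Let $C'_Z$ be the subset of $C_Z$ on which $\operatorname{rank}\Phi(\alpha)<q$. It is the zero set of an analytic function, so it either equals $C_Z$ or has empty interior in $C_Z$. In the latter case, partition it into finitely many semialgebraic analytic submanifolds. Each has dimension less than $\dim C_Z$.

We define $N$ as the union of the sets of critical values of $Y$ on all the $C_Z$ and on all these smaller submanifolds. It lies in the zero set of a nonzero polynomial.

**Lemma 3.1.** *Let $(\rho,z)$ be a regular point of $Y$ on $C_Z$, and let $V$ be the tangent space of $Z$ at $\rho$. Then*

$$J(\ker Q)=V^\perp,\qquad F(z)\in V^\perp, \tag{3.2}$$

$$\ker H=\ker J\cap\ker Q. \tag{3.3}$$

*Proof.* We use a dimension count familiar from the proof of the biduality theorem [7, Chapter 1]. Differentiation of (3.1) shows that every tangent vector $(\eta,\zeta)$ of $C_Z$ satisfies

$$J^T\eta+Q\zeta=0. \tag{3.4}$$

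Let $\Lambda\subset\mathbb R^{2m}$ consist of the pairs $(\eta,J\zeta)$ obtained from all solutions of (3.4). Let $\Lambda_0\subset\Lambda$ consist of those obtained from tangent vectors. For any two solutions of (3.4),

$$\eta_1^TJ\zeta_2=-\zeta_1^TQ\zeta_2=\eta_2^TJ\zeta_1 .$$

Thus $\Lambda$ is orthogonal to its image under the isometry $(\eta,x)\mapsto(x,-\eta)$, and so $\dim\Lambda\le m$. By regularity, the map $(\eta,x)\mapsto\eta+x$ sends $\Lambda_0$ onto $\mathbb R^m$. It follows that $\Lambda_0=\Lambda$, and that this map is injective on $\Lambda$.

The first components of $\Lambda_0$ fill $V$, because $C_Z$ is a bundle over $Z$. The first components of $\Lambda$ fill

$$\{\eta:J^T\eta\in\operatorname{range}Q\}=(J(\ker Q))^\perp .$$

This proves the first part of (3.2). The second follows because $F(z)=J(a,0)$ and $(a,0)\in\ker Q$.

If $H\zeta=0$, then $(-J\zeta,\zeta)$ solves (3.4), so $(-J\zeta,J\zeta)\in\Lambda$. Injectivity gives $J\zeta=0$, and then $Q\zeta=0$. The opposite inclusion in (3.3) is clear. ∎

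The true residual $y-P_{\Phi(\alpha)}y$ need not be continuous in $\alpha$. The next lemma constructs a smooth substitute for it.

**Lemma 3.2.** *Let $(\hat\rho,\hat a,\hat\alpha)$ be a regular point of $Y$ on $C_Z$, with value $y$, at which $H$ is positive semidefinite. Put $T=T(\hat\rho)$. There is a smooth map $\sigma$ from a neighborhood of $\hat\alpha$ into $Z$ with $\sigma(\hat\alpha)=\hat\rho$ and*

$$\Phi(\alpha)^T\sigma(\alpha)=0. \tag{3.5}$$

*Moreover, for some $\gamma>0$ and all small $h$,*

$$r_2(\hat\alpha+h)\ge r_2(\hat\alpha)+\gamma\|T^Th\|^2. \tag{3.6}$$

*Proof.* We proceed in four steps.

i) *A reduced quadratic form.* Let $\Pi$ be the orthogonal projector on $V$, and put

$$B=\Pi\Phi(\hat\alpha),\qquad Ah=\Pi\Psi(h)\hat a,\qquad 
\omega(u,h)=\|Bu+Ah\|^2-2h^TTu .$$

Since $\ker Q=\ker T\times\ker T^T$, (3.2) shows that $B$ vanishes on $\ker T$ and $A$ vanishes on $\ker T^T$.

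Given $\zeta=(u,h)$, use (3.2) to choose $\kappa\in\ker Q$ with $J\kappa=-(I-\Pi)J\zeta$. Then

$$\omega(u,h)=(\zeta+\kappa)^TH(\zeta+\kappa)\ge0 .$$

If equality holds, then $\zeta+\kappa\in\ker H$, and (3.3) gives $\zeta\in\ker Q$. Therefore

$$\omega(u,h)>0\quad\text{unless } Tu=0\text{ and }T^Th=0. \tag{3.7}$$

Taking $h=0$, we find $\ker B=\ker T$. Hence $\operatorname{range}B^T=\operatorname{range}T^T$.

ii) *The derivative to be given to $\sigma$.* By the last equality, the vector

$$u(h)=(B^TB)^+(T^Th-B^TAh)$$

solves $B^T(Bu+Ah)=T^Th$. Define a linear map $M:\mathbb R^k\to V$ by

$$Mh=-(Bu(h)+Ah)=-(I-P_B)Ah-B^{+T}T^Th .$$

The last expression has the form of the Golub–Pereyra Jacobian [8, (5.4)], with $B$ in place of $\Phi$. Since $Mh\in V$, we have $\Phi(\hat\alpha)^TMh=B^TMh$, and so

$$\Phi(\hat\alpha)^TMh+T^Th=0. \tag{3.8}$$

Thus $Mh=0$ implies $T^Th=0$. Conversely, $T^Th=0$ implies $Ah=0$, and then $Mh=0$. Hence $\ker M=\ker T^T$, and $M$ has rank $s$.

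Substituting $Ah=-Mh-Bu(h)$ and using $B^TMh=-T^Th$, we also obtain

$$-2(Mh)^TAh-\|Mh\|^2=\|Mh\|^2-2h^TTu(h)=\omega(u(h),h). \tag{3.9}$$

iii) *Construction of $\sigma$.* Choose an $s$-dimensional submanifold $Z_1\subset Z$ through $\hat\rho$ whose tangent space there is $\operatorname{range}M$. The set

$$\mathcal G=\{(\rho,\alpha):\rho\in Z_1,\ \Phi(\alpha)^T\rho=0\}$$

is a bundle over $Z_1$ with fibers of dimension $k-s$. It is therefore a manifold of dimension $k$.

A tangent vector $(\eta,h)$ of $\mathcal G$ at $(\hat\rho,\hat\alpha)$ has $\eta=Mh'$ for some $h'$, and satisfies $\Phi(\hat\alpha)^T\eta+T^Th=0$. By (3.8), $T^T(h-h')=0$, so that $\eta=Mh$. Comparing dimensions, we see that the tangent space is the graph of $M$.

By the inverse function theorem, $\mathcal G$ is locally the graph of a smooth map $\rho=\sigma(\alpha)$ with $\mathbf D\sigma(\hat\alpha)=M$. This gives (3.5). Since $(\hat\rho,\hat\alpha+h)\in\mathcal G$ whenever $T^Th=0$, we also have

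$$\sigma(\hat\alpha+h)=\hat\rho\quad\text{for small }h\in\ker T^T. \tag{3.10}$$

iv) *The lower bound.* By (3.5), for every $a$, however large,

$$\|y-\Phi(\alpha)a\|^2\ge 2\sigma^T(y-\Phi(\alpha)a)-\|\sigma\|^2=2\sigma^Ty-\|\sigma\|^2 .$$

Put $\hat x=\Phi(\hat\alpha)\hat a$ and $\eta(h)=\sigma(\hat\alpha+h)-\hat\rho$. We have $y=\hat\rho+\hat x$, $\hat\rho^T\hat x=0$, and $r_2(\hat\alpha)=\|\hat\rho\|^2$. Consequently

$$r_2(\hat\alpha+h)\ge r_2(\hat\alpha)+f(h),\qquad f(h)=2\eta(h)^T\hat x-\|\eta(h)\|^2 .$$

Let $h_0\in\ker T^T$ be small. By (3.10), $\eta(h_0)=0$, and so the range of $\mathbf D\eta(h_0)$ lies in $V$. As $\hat x\in V^\perp$, it follows that

$$f(h_0)=0,\qquad \mathbf Df(h_0)=0. \tag{3.11}$$

Next, (3.5) gives $(\hat\rho+\eta)^T(\hat x+\Psi(h)\hat a)=0$. By (3.1), this reduces to $\eta^T\hat x=-\eta^T\Psi(h)\hat a$. Since $\eta(h)=Mh+O(\|h\|^2)$ and $Mh\in V$, (3.9) yields

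$$f(h)=\omega(u(h),h)+O(\|h\|^3).$$

By (3.7), the Hessian of $f$ at $0$ is positive definite on $(\ker T^T)^\perp$. The same is then true, uniformly, near $0$.

Write $h=h_0+h_1$ with $h_0\in\ker T^T$ and $h_1\perp\ker T^T$. Taylor's formula at $h_0$, together with (3.11), gives $f(h)\ge\gamma'\|h_1\|^2$ for small $h$ and some $\gamma'>0$. This implies (3.6). ∎

**Lemma 3.3.** *Let $y\notin N$, and let $\hat z$ be a local minimizer of $r$. Every neighborhood of $\hat z$ contains a point $z=(a,\alpha)$ with $F(z)=F(\hat z)$ and $\operatorname{rank}\Phi(\alpha)=q$.*

*Proof.* Let $\hat\rho=y-F(\hat z)$, and let $C_Z$ contain $(\hat\rho,\hat z)$. By Lemma 3.2, $(\sigma(\alpha),0,\alpha)\in C_Z$ for all $\alpha$ near $\hat\alpha$. The rank of $\Phi$ equals $q$ on a dense set, so $C_Z'\ne C_Z$.

By the definition of $N$, the set $\Gamma=C_Z\cap Y^{-1}(y)$ is a manifold of dimension $\dim C_Z-m$. For the same reason, $\Gamma\cap C'_Z$ is a finite, possibly empty, union of manifolds of smaller dimension. Hence $\Gamma\setminus C'_Z$ is dense in $\Gamma$.

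At any point of $\Gamma$, a tangent vector $(\eta,\zeta)$ satisfies both (3.4) and $\eta+J\zeta=0$. Thus $H\zeta=0$, and (3.3) gives $J\zeta=0$. Therefore $F$ is locally constant on $\Gamma$, and the lemma follows. ∎

## 4. Holomorphic models. The rank of the Jacobian at a local minimizer.

We use the following standard fact [2, Chapter 1]. A proper analytic subset of a connected complex manifold is a countable union of complex submanifolds of smaller dimension.

On a connected complex manifold, a holomorphic map attains its largest rank outside a proper analytic subset. By induction on the dimension, the submanifolds above can therefore be chosen so that a given holomorphic map has constant rank on each. The rank of a map *on* a submanifold always means the rank of the derivative of its restriction.

The first lemma does not use separability.

**Lemma 4.1.** *Let $F$ be a holomorphic map from a connected open set $\mathcal U\subset\mathbb C^\nu$ into $\mathbb C^m$, and let $d$ be the largest rank of $\mathbf DF$. Let $X\subset\mathcal U$ be a complex submanifold on which $F$ has rank less than $d$ at every point. Let $N(X)$ be the set of $y$ for which some point of $X$ is a local minimizer, in $\mathcal U$, of $\|y-F\|^2$. Then $N(X)$ is thin.*

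*Proof.* We use induction on $\dim X$. The argument also covers $\dim X=0$, where no smaller submanifolds arise.

Countable unions of thin sets are thin, so we may work locally on $X$. Submanifolds of $X$ inherit the hypothesis, so by induction we may discard proper analytic subsets of $X$. We can thus assume that $F$ has constant rank $e<d$ on $X$.

Suppose first that $\dim X>e$. By the rank theorem, $X$ is locally a product $U\times U'$ of polydiscs, where $\dim U=e$ and $F$ is independent of the second variable. If a point of $U\times U'$ is a local minimizer, then, as in E3, so is a nearby point whose second variable $b$ has rational real and imaginary parts. Hence $N(U\times U')$ is covered by countably many sets $N(U\times\{b\})$. These are thin by induction.

Suppose now that $\dim X=e$. After permuting the coordinates of $\mathbb C^m$, the first $e$ components of $F$ are local coordinates on $X$. Complete them by local defining functions of $X$. This gives coordinates $(\xi,u)$ on an open subset of $\mathcal U$, ranging over a polydisc, in which

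$$X=\{u=0\},\qquad F(\xi,u)=(\xi,G(\xi,u)).$$

Since $\mathbf DF$ has rank $d>e$ on a dense set, $G$ is not independent of $u$. Hence there are a vector $v$, an integer $j\ge1$, and a holomorphic vector function $w\not\equiv0$ such that

$$F(\xi,tv)-F(\xi,0)=t^j\,(0,w(\xi))+O(|t|^{j+1}),\qquad t\in\mathbb C,\ t\to0 .$$

The zeros of $w$ form a proper analytic subset of $X$, which we discard.

Let $(\xi,0)$ be a local minimizer, and put $\rho=y-F(\xi,0)$. By stationarity, $\rho$ is orthogonal, in the Hermitian product, to the $e$ vectors $\partial F/\partial\xi_i$. Furthermore,

$$\|y-F(\xi,tv)\|^2=\|\rho\|^2-2\operatorname{Re}\big(t^j\rho^*(0,w(\xi))\big)+O(|t|^{j+1}).$$

The argument of $t^j$ is arbitrary, so $\rho$ is also orthogonal to $(0,w(\xi))$.

These $e+1$ vectors are linearly independent. The pairs $(\xi,\rho)$ with $\rho$ orthogonal to all of them therefore form a smooth manifold of real dimension

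$$2e+2(m-e-1)=2m-2 .$$

Its image under $(\xi,\rho)\mapsto F(\xi,0)+\rho$ contains all the remaining data vectors. ∎

We return to $F(a,\alpha)=\Phi(\alpha)a$. The next lemma holds for every $y$, and over both fields.

**Lemma 4.2.** *Let $\Phi$ be real analytic or holomorphic. If $\hat z=(\hat a,\hat\alpha)$ is a local minimizer of $r$, and $\mathbf DF$ has constant rank near $\hat z$, then $\hat\alpha$ is a local minimizer of $r_2$.*

*Proof.* Put $\hat x=F(\hat z)$. The analytic rank theorem provides an open neighborhood $U$ of $\hat z$ on which $r\ge r(\hat z)$, an open ball $O$ of some radius $2\varepsilon$ about $\hat x$, and an analytic map $\chi$ on $O$, such that

$$F(U)\cap O=\{x\in O:\chi(x)=0\}.$$

Put $x_\alpha=\Phi(\alpha)\hat a$. Take $\alpha$ so near $\hat\alpha$ that

$$(\hat a,\alpha)\in U,\qquad \|x_\alpha-\hat x\|<\varepsilon,\qquad \|y-x_\alpha\|^2<r(\hat z)+\varepsilon^2 .$$

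For small $u$, the function $\chi$ vanishes at $\Phi(\alpha)(\hat a+u)$. It thus vanishes on a nonempty relatively open subset of the convex set $O\cap\operatorname{range}\Phi(\alpha)$. By analyticity it vanishes on that whole set. Therefore

$$\|y-x\|^2\ge r(\hat z)\quad\text{for all }x\in O\cap\operatorname{range}\Phi(\alpha). \tag{4.1}$$

Let $x^*=P_{\Phi(\alpha)}y$, and suppose that $\|x^*-x_\alpha\|\ge\varepsilon$. Let $x$ be the point of the segment from $x_\alpha$ to $x^*$ at distance $\varepsilon$ from $x_\alpha$. It belongs to $O\cap\operatorname{range}\Phi(\alpha)$, and by the theorem of Pythagoras

$$\|y-x\|^2=\|y-x_\alpha\|^2-2\varepsilon\|x^*-x_\alpha\|+\varepsilon^2\le\|y-x_\alpha\|^2-\varepsilon^2<r(\hat z).$$

This contradicts (4.1). Hence $x^*\in O$, and (4.1) gives $r_2(\alpha)\ge r(\hat z)=r_2(\hat\alpha)$. ∎

We can now prove the results of Section 2.

**Proof of Theorem 2.1.** Assume first H-R, and take $N$ from Section 3. Let $y\notin N$, and let $(\hat a,\hat\alpha)$ be a second order critical point of $r$. Together with its residual, it is a regular point of $Y$ on some $C_Z$. By Lemma 3.2, $\hat\alpha$ is a local minimizer of $r_2$, and by (3.1), $\hat a\in S(\hat\alpha)$. With E1, this proves (a) and (c).

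Assume next H-C. The sets

$$\Sigma=\{z:\operatorname{rank}\mathbf DF(z)<d\},\qquad \Delta=\{(a,\alpha):\operatorname{rank}\Phi(\alpha)<q\}$$

are proper analytic subsets of $\mathbb C^n\times\Omega$. Write each as a countable union of complex submanifolds $X_i$, of dimension less than $n+k$, on which $F$ has constant rank. Let $N$ be the union of the sets $N(X_i)$ for which this rank is less than $d$. By Lemma 4.1, $N$ is thin.

Let $y\notin N$, and let $\hat z$ be a local minimizer of $r$. On every $X_i\subset\Sigma$ the rank is less than $d$, so $\hat z\notin\Sigma$. Hence $\mathbf DF$ has constant rank $d$ near $\hat z$. Lemma 4.2, with E1 and E2, gives (a). We also obtain (d), because the columns of $\Phi$ are among those of $\mathbf DF$.

Near $\hat z$, the set $\Gamma=F^{-1}(F(\hat z))$ is a complex manifold of dimension $n+k-d$. By E3 it consists of local minimizers, so it misses every $X_i$ on which the rank is less than $d$. Its intersection with any other $X_i$ is empty or is a manifold of dimension $\dim X_i-d<\dim\Gamma$. Thus $\Gamma\setminus\Delta$ is dense in $\Gamma$. This shows that the conclusion of Lemma 3.3 holds under H-C as well.

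Finally we prove (b) under either hypothesis. Let $\hat\alpha$ be a local minimizer of $r_2$. By E1, $\hat z=(\Phi^+(\hat\alpha)y,\hat\alpha)$ is a local minimizer of $r$. Every neighborhood of $\hat z$ contains a point $z=(a,\alpha)$ with $F(z)=F(\hat z)$ and $\operatorname{rank}\Phi(\alpha)=q$. If the neighborhood is small, E3 and (a) show that $\alpha$ is a local minimizer of $r_2$ and that

$$P_{\Phi(\alpha)}y=F(z)=F(\hat z)=P_{\Phi(\hat\alpha)}y .$$

If $\hat\alpha$ is strict, this forces $\alpha=\hat\alpha$. The rank is then maximal at $\hat\alpha$, and hence constant nearby. ∎

**Proof of Corollary 2.2.** Sufficiency follows from (2.1). Under H-R, openness of $g$ implies that a local minimizer $(\hat c,\hat\alpha)$ gives the local minimizer $\hat z=(g(\hat c),\hat\alpha)$ of $r$. Theorem 2.1(a) then applies.

Under H-C, put $F_g(c,\alpha)=F(g(c),\alpha)$. Since $g$ is onto, Sard's theorem shows that it is a submersion on some nonempty open set. As $\Sigma$ is nowhere dense, the largest rank of $\mathbf DF_g$ is also $d$. Apply Lemma 4.1 to $F_g$ as in the preceding proof. For $y$ outside a thin set, $\mathbf DF_g$ has rank $d$ at every local minimizer $(\hat c,\hat\alpha)$.

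At such a point, $\mathbf DF$ has rank $d$ at $\hat z=(g(\hat c),\hat\alpha)$. So $F$ maps a neighborhood of $\hat z$ into a $d$-dimensional submanifold, and $F_g$ is locally a submersion into the same submanifold. It follows that $F(\hat z)$ locally minimizes the distance to $y$ on this submanifold. Thus $\hat z$ is a local minimizer of $r$, and Lemma 4.2 and E2 complete the proof. ∎

## 5. Examples and limits of the results.

**P1. A real model of degree two.** Let $\Phi(\alpha)=[\alpha^2]$ and $y\ne0$. Then $r=(y-a\alpha^2)^2\ge y^2$ whenever $ay<0$, so $(-y,0)$ is a local minimizer of $r$. But $r_2(0)=y^2$, while $r_2(\alpha)=0$ for $\alpha\ne0$. Thus the degree in H-R cannot be raised.

**P2. Exponential sums.** Let $\varphi(\mu)=(e^{-\mu t_i})_{i=1}^m$, with distinct real $t_i$ and $m\ge2n$, and let

$$\Phi(\alpha)=[\varphi(\alpha_1),\dots,\varphi(\alpha_n)] .$$

Over $\mathbb C$, Theorem 2.1 applies with $d=2n$. Indeed, for distinct real $\alpha_j$ the functions $e^{-\alpha_jt}$ and $te^{-\alpha_jt}$ form a Chebyshev system. Outside a thin set of data, therefore, no local minimizer has two equal exponents or a zero coefficient.

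Over $\mathbb R$, statement (a) fails on an open set of data already for $n=2$. The mechanism is the splitting of one term into two, due to Fukumizu and Amari [5].

Since $\varphi,\varphi',\varphi''$ are independent, we can choose a small $\rho_0$ orthogonal to $\varphi(\mu_0)$ and $\varphi'(\mu_0)$, with $\rho_0^T\varphi''(\mu_0)<0$. For $y_0=\varphi(\mu_0)+\rho_0$, the one-term functional $\|y_0-c\varphi(\mu)\|^2$ has a nondegenerate local minimum at $(1,\mu_0)$. For all $y$ near $y_0$, the corresponding functional then has a local minimizer $(\hat c,\hat\mu)$ with $\hat c>0$, whose residual $\rho$ satisfies $\rho^T\varphi''(\hat\mu)<0$.

For two terms, put

$$c=a_1+a_2,\qquad \mu=(a_1\alpha_1+a_2\alpha_2)/c,\qquad \delta=\alpha_1-\alpha_2 .$$

Near any point with $c=\hat c$ and $\alpha=(\hat\mu,\hat\mu)$, Taylor's formula gives

$$r=\|y-c\varphi(\mu)\|^2-\delta^2\Big(\frac{a_1a_2}{c}\,\rho^T\varphi''(\hat\mu)+o(1)\Big).$$

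Hence $a=(\hat c/2,\hat c/2)$, $\alpha=(\hat\mu,\hat\mu)$ is a local minimizer of $r$. On the other hand, $a=(2\hat c,-\hat c)$, $\mu=\hat\mu$ and small $\delta\ne0$ give $r<\|\rho\|^2=r_2(\hat\mu,\hat\mu)$. So $(\hat\mu,\hat\mu)$ is not a local minimizer of $r_2$.

**P3. The size of $N$ under H-R.** Take

$$\Phi(\alpha)=\begin{bmatrix}1&\alpha\\ \alpha&0\end{bmatrix},\qquad y=(0,\tau)^T,\quad\tau\ne0 .$$

Then

$$r=\tau^2+(a_1+\alpha a_2-\tau\alpha)^2+(2\tau a_2-\tau^2)\alpha^2+\alpha^2a_1^2,$$

so $a=(0,\tau)$, $\alpha=0$ is a local minimizer. However, $r_2(0)=\tau^2$ and $r_2(\alpha)=0$ for $\alpha\ne0$. Statement (a) thus fails on a set of codimension one.

**P4. The size of $N$ under H-C.** Take

$$\Phi(\alpha)=\begin{bmatrix}1&0\\ \alpha&0\\ 0&\alpha^2\end{bmatrix},\qquad y=(y_1,0,y_3)^T,\quad y_1y_3\ne0 .$$

We have

$$r\ge|y_3|^2+|\alpha|^2\big(|a_1|^2-2|y_3||a_2|\big),$$

so $a=(y_1,0)$, $\alpha=0$ is a local minimizer with value $r_2(0)=|y_3|^2$. For $\alpha\ne0$, however, $r_2(\alpha)\le|y_1\alpha|^2$. Statement (a) thus fails on a set of real dimension $4=2m-2$.

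**P5. Saddle points and minimizers which are not strict.** The following examples belong to both classes. For $\Phi(\alpha)=[\alpha]$ and $y\ne0$, the origin is a critical point of $r$, while $r_2$ is discontinuous at $0$. So (a) has no analogue for arbitrary critical points.

Next, let $\Phi$ have the columns $(1,\alpha_1,0)^T$ and $(0,\alpha_2,0)^T$. Whenever $y_1\ne0$, the point $(y_2/y_1,0)$ is a global minimizer of $r_2$ at which the rank is $1<q$. Thus rank deficient minimizers can occur for almost all data, and strictness is needed in the last assertion of (b).

For real analytic models which are not affine, Lemma 4.2 shows that the correspondence can fail only where the full Jacobian changes rank. Examples P1 and P2 show that such failures can persist under perturbation of the data. We leave open the characterization of the real analytic models for which Theorem 2.1(a) holds for almost every $y$.

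## REFERENCES

1. Bochnak, J., M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin (1998).
2. Chirka, E. M., *Complex Analytic Sets*, Kluwer, Dordrecht (1989).
3. Dai, W., E. Kerman, and O. Milenkovic, "A geometric approach to low-rank matrix completion", IEEE Trans. Inform. Theory 58, pp. 237–247 (2012).
4. Draisma, J., E. Horobeţ, G. Ottaviani, B. Sturmfels, and R. R. Thomas, "The Euclidean distance degree of an algebraic variety", Found. Comput. Math. 16, pp. 99–149 (2016).
5. Fukumizu, K., and S. Amari, "Local minima and plateaus in hierarchical structures of multilayer perceptrons", Neural Networks 13, pp. 317–327 (2000).
6. Gan, M., G.-Y. Chen, Y. Yi, et al., "A saddle point remedy: power of variable elimination in non-convex optimization", arXiv:2511.01234 (2025).
7. Gelfand, I. M., M. M. Kapranov, and A. V. Zelevinsky, *Discriminants, Resultants, and Multidimensional Determinants*, Birkhäuser, Boston (1994).
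8. Golub, G. H., and V. Pereyra, "The differentiation of pseudoinverses and nonlinear least squares problems whose variables separate", Stanford University, Report STAN-CS-72-261 (1972). Also SIAM J. Numer. Anal. 10, pp. 413–432 (1973). Numbers cited refer to the report.
9. Levin, E., J. Kileel, and N. Boumal, "The effect of smooth parametrizations on nonconvex optimization landscapes", arXiv:2207.03512 (2022, revised 2024).
10. Nitta, T., "Local minima in hierarchical structures of complex-valued neural networks", Neural Networks 43, pp. 1–7 (2013).
11. Qi, Y., M. Michałek, and L.-H. Lim, "Complex best $r$-term approximations almost always exist in finite dimensions", arXiv:1711.11269 (2017).
12. Ruhe, A., and P.-Å. Wedin, "Algorithms for separable nonlinear least squares problems", SIAM Review 22, pp. 318–337 (1980).
13. Terray, P., "Variable projection framework for the reduced-rank matrix approximation problem by weighted least-squares", arXiv:2505.03347 (2025).
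14. Trager, M., K. Kohn, and J. Bruna, "Pure and spurious critical points: a geometric study of linear networks", arXiv:1910.01671 (2019).
15. van Leeuwen, T., and A. Aravkin, "Non-smooth variable projection", arXiv:1601.05011 (2016).

**Key Words:** Variable Projection, Nonlinear Least Squares, Pseudoinverse, Rank Deficiency, Local Minimizers.
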